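# On the Number of Noncrossing Quantiles That a Pseudo-joint Asymmetric Laplace Posterior Can Estimate

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the posterior obtained from a product of $K$ asymmetric Laplace likelihoods when the quantile planes may not cross and $K$ grows with the sample size $n$. We assume a smooth linear quantile model with bounded covariates of fixed dimension, equally spaced levels in a compact subinterval of $(0,1)$, flat or Gaussian priors, and a bounded nonrandom inverse scale $w$ with $nw\to\infty$. At an interior level, we find the center of the posterior, which carries an explicit bias, and its limit law when the spread is not too small. If $K=o(n^{3/4})$, some $w$, depending on the true distribution, gives the credible interval for a given contrast its nominal coverage. If $K/n^{3/4}\to\infty$ and the bias coefficient is nonzero, the coverage tends to zero for every such $w$. For a slope common to all levels, the corresponding threshold is $\sqrt n$. For fixed $w$, the covariance estimate behind the usual sandwich correction is consistent if and only if $K=o(\sqrt n)$. Summing posterior covariances across levels repairs the correction for $K\le n/\log^4n$.

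*AMS (2000) subject classification.* Primary 62F15; Secondary 62G20, 62J05.

*Keywords and phrases.* Bayesian quantile regression, Bernstein–von Mises theorem, Coverage, Noncrossing constraints, Pseudo-likelihood.

## 1 Introduction

The linear regression quantile of Koenker and Bassett (1978) at level $\tau_l$ minimizes
$$L_l(\beta)=\sum_{i=1}^n\rho_{\tau_l}(Y_i-X_i^T\beta),\qquad \rho_t(u)=u(t-1\{u\le0\}).$$
Yu and Moyeed (2001) turned this criterion into a working likelihood through the asymmetric Laplace density (ALD). Sriram et al. (2013) established consistency of the resulting posterior under misspecification.

Sriram et al. (2016) multiplied $K$ such likelihoods, so that the prior could impose monotonicity or a common slope across levels. They studied consistency for fixed $K$ and left two questions open. The first is how to correct the credible intervals. The second, prompted by simulations with a common slope, is whether the sample size limits the number of quantiles that can be fitted before the intervals become too narrow.

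We address both questions for the noncrossing posterior
$$\Pi(d\beta)\propto\exp\Big\{-\sum_{l=1}^K[wL_l(\beta_l)+\varphi(\beta_l)]\Big\}\prod_{l<K}1\{\beta_{l+1}-\beta_l\in\mathcal C\}\,d\beta.\tag{1}$$
Here $1/w$ is the ALD scale, $e^{-\varphi}$ is a flat or Gaussian prior, and $\mathcal C=\{b:x^Tb\ge0\text{ for all }x\in\mathcal X\}$ for the covariate space $\mathcal X$.

For fixed $K$ and $w$, the constraints in (1) are asymptotically inactive, and the normal approximation of Chernozhukov and Hong (2003) applies at each level. There are then two standard ways to obtain valid intervals. One inserts the posterior covariance into a sandwich formula (Sriram 2015; Yang et al. 2016). The other tunes $w$ (Syring and Martin 2019). Han et al. (2026) give a recent treatment of calibration. For point estimation, Bondell et al. (2010) show that noncrossing constraints leave the limit law unchanged, and Szendrei et al. (2024) interpret them as shrinkage. We know of no earlier distribution theory for (1) with growing $K$.

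We show that both remedies break down, at different values of $K$. Put $h=(nw)^{-1/2}$. Under Assumptions 1 and 2 below, a posterior draw at an interior level differs from the truth by three leading terms:

- a sampling error of order $n^{-1/2}$;
- a bias of order $h^2$;
- posterior noise of order $\min\{h,(h/K)^{1/2}\}$.

Once $Kh$ is large, lowering $w$ increases the noise like $h^{1/2}$ and the bias like $h^2$. The noise can then match the sampling error without being overtaken by the bias only if $K$ is at most of order $n^{3/4}$.

Without covariates, (1) is a one-dimensional Coulomb gas of the kind studied by Baxter (1963), Kunz (1974) and Chafaï et al. (2020). We borrow the transfer operator and the idea of a screening sum rule (Martin 1988) from that literature. We also adapt the superstability argument of Ruelle (1976) and the swapping of two independent copies used by Sheffield (2005).

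Section 2 gives the limit theory and the threshold $n^{3/4}$. Section 3 treats the sandwich correction, Section 4 treats a common slope, and Section 5 concludes.

## 2 Main Results

ASSUMPTION 1. *The pairs $(X_i,Y_i)$ are i.i.d. from a fixed law. The covariate lies in a compact set $\mathcal X\subset\mathbb R^p$ whose points have first coordinate 1, and $J=E[XX^T]$ is nonsingular. On an open interval containing $[\tau_-,\tau_+]\subset(0,1)$, the conditional quantile function is $x^T\beta_0(t)$, where $\beta_0$ is three times continuously differentiable and $\dot\beta_0(t)$ lies in the interior of $\mathcal C$.*

The cone $\mathcal C$ then contains no line. The conditional density at $x^T\beta_0(t)$ equals $1/x^T\dot\beta_0(t)$, so it is positive and Lipschitz near the quantiles of interest.

ASSUMPTION 2. *The levels are $\tau_l=\tau_-+(l-1)\delta$, where $\delta=(\tau_+-\tau_-)/(K-1)$ and $K=K_n\to\infty$. The function $\varphi$ is a fixed nonnegative convex quadratic, possibly zero. The weight $w=w_n$ is nonrandom and bounded, and $nw\to\infty$.*

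The excluded weights fail already for one quantile. The posterior does not concentrate if $nw$ is bounded, and it is too narrow if $w\to\infty$.

Fix $\tau\in(\tau_-,\tau_+)$ and indices $k=k_n$ with $\tau_k\to\tau$. Define
$$h=(nw)^{-1/2},\quad \kappa_n=h/\delta,\quad B=\lceil\kappa_n\rceil,\quad s=h/\sqrt B,\quad\theta=B\delta,$$
$$\varepsilon_n=(\theta/n)^{1/2}+n^{-3/4}\log n+h^2\theta^{1/5},\qquad\eta=\varepsilon_n^2/s^2 .$$
Roughly $B$ neighboring levels move together, $s$ is the posterior spread, and $\varepsilon_n$ bounds our approximation error. Positive constants $c,C$ may change from line to line. Since $cn^{-1/2}\le h\le\theta\to0$,
$$s^2\le h\delta,\qquad\varepsilon_n=o(n^{-1/2}+h^2),\qquad\eta=o(B),\qquad\varepsilon_n\theta^{-3/4}\to0.\tag{2}$$

The constraint enters through the laws $\mathrm{Exp}(\lambda)$ with density $e^{-\lambda^Ty-\Lambda(\lambda)}$ on $\mathcal C$, for $\lambda$ in the interior of the dual cone. They form a regular exponential family, so the mean map is a diffeomorphism onto the interior of $\mathcal C$. Write $\lambda(\mu)$ for its inverse. Scaling gives
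$$\lambda(t\mu)=\lambda(\mu)/t,\qquad\Lambda(t\lambda)=\Lambda(\lambda)-p\log t,\qquad\lambda(\mu)^T\mu=p.$$
The entropy $\mathrm{ent}(\mu)=\Lambda(\lambda(\mu))+p$ has gradient $\lambda(\mu)$.

Let $\ell(t)=\lambda(\dot\beta_0(t))$, let $\Gamma(t)$ be the covariance of $\mathrm{Exp}(\ell(t))$, and put
$$H(t)=E\frac{XX^T}{X^T\dot\beta_0(t)},\qquad b(t)=-H(t)^{-1}\{\dot\ell(t)+\nabla\varphi(\beta_0(t))\},$$
$$\xi(t)=H(t)^{-1}\frac1n\sum_{i=1}^nX_i\big(t-1\{Y_i\le X_i^T\beta_0(t)\}\big),\qquad m_l=\beta_0(\tau_l)+\xi(\tau_l)+h^2b(\tau_l).$$
We write $H=H(\tau)$ and $\Gamma=\Gamma(\tau)$, and set
$$D=(\Gamma^{1/2}H\Gamma^{1/2})^{1/2},\qquad V=\tfrac12\Gamma^{1/2}D^{-1}\Gamma^{1/2}.$$
Let $G_0=N(0,H^{-1})$. The next proposition defines the limit laws in the critical range.

PROPOSITION 1. *Under Assumption 1, let $0<\kappa<\infty$ and $g(\zeta)=e^{-\zeta^TH\zeta/4}$. Consider the operator on $L^2(\mathbb R^p)$ with kernel*
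$$\mathcal T(\zeta,\zeta')=g(\zeta)\,1\{\zeta'-\zeta+\dot\beta_0(\tau)/\kappa\in\mathcal C\}\,g(\zeta').$$
*Its spectral radius is a simple eigenvalue with a positive eigenfunction $\psi$, and the rest of its spectrum lies in a smaller disc. The law $G_\kappa$ with density proportional to $\psi(\zeta)\psi(-\zeta)$ is symmetric, and $H^{-1}-\mathrm{Cov}(G_\kappa)$ is positive definite.*

The posterior is log-concave, and so are its marginals. We use four facts about such laws. In the first three, the dimension is fixed.

- **(F1)** A log-concave density $f$ with mean zero and identity covariance satisfies $f(0)\ge c$ and $f(x)\le Ce^{-c|x|}$ (Lovász and Vempala 2007; Kim and Samworth 2016). Hence $E[W^2\mid S=0]\le CE[W^2]$ for a centered log-concave pair $(W,S)$ with $S$ nondegenerate.
- **(F2)** If a log-concave law gives mass at least $2/3$ to $\{|x|\le t\}$, its $q$th absolute moment is at most $C_qt^q$ (Borell 1974).
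- **(F3)** Weak convergence of log-concave laws to a law with a density implies convergence in total variation and of all moments. The densities converge uniformly if the limiting density is continuous (Cule and Samworth 2010).
- **(F4)** Under a density proportional to $e^{-F}$ on $\mathbb R^d$, with $F$ convex and $F(x_0)$ finite, $E\,e^{\{F-F(x_0)\}/2}\le2^d$. This follows from $F((x+x_0)/2)\le\{F(x)+F(x_0)\}/2$.

We now rewrite (1) as a random walk in a convex potential. Let
$$z_l=s^{-1}\big[\{\beta_l-\beta_0(\tau_l)\}-\{m_k-\beta_0(\tau_k)\}\big],$$
so that $z_k=(\beta_k-m_k)/s$. Put $d_l=\beta_0(\tau_{l+1})-\beta_0(\tau_l)$ and $\lambda_l=\lambda(d_l)$, with $\lambda_0=\lambda_K=0$. Summation by parts shows that the posterior density of $z$ is proportional to
$$\prod_{l<K}\nu_l(z_{l+1}-z_l)\prod_{l\le K}e^{-U_l(z_l)},\tag{3}$$
where
$$\nu_l(y)=a_l\,e^{-\lambda_l^T(d_l+sy)}1\{d_l+sy\in\mathcal C\},$$
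$$U_l(z_l)=wL_l(\beta_l)+\varphi(\beta_l)+(\lambda_l-\lambda_{l-1})^T\beta_l+\text{constant}.$$
We choose the constant so that $U_l(0)=0$. If $\kappa_n<1$, we take $a_l=1$. If $\kappa_n\ge1$, we choose $a_l$ to make $\nu_l$ a probability density. It then has mean zero and covariance $(B/\kappa_n^2)\{\Gamma(\tau_l)+o(1)\}$, which is of order $1/B$. Finally, let $\chi(z)=\min(|z|^2,|z|/s)$.

LEMMA 1. *Suppose Assumptions 1 and 2 hold. For every $\epsilon>0$ and all large $n$, the following hold on a set of samples of probability at least $1-\epsilon$. In (a) and (b), $1\le r\le1/\theta$, $1<l<K$ and $|l-k|\le rB$.*

*(a) For almost every $z$ with $s|z|\le c$,*
$$|B\nabla U_l(z)-H(\tau_l)z|\le C(s|z|^2+\eta^{1/2}r^{2/3})+o(1)|z|.$$

*(b) $BU_l(z)\ge c\chi(z)-C\eta r^{4/3}$ for all $z$, and $BU_l(z)\le C(|z|^2+\eta r^{4/3})$ if $s|z|\le c$.*

*(c) $\Pi\{\sum_{l=1}^K\chi(z_l)>CBK\}\le e^{-K}$.*

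From now on we work on this set of samples, and constants may depend on $\epsilon$. Since $\epsilon$ is arbitrary, limits proved there hold in probability.

Choose any origin $k'$ with $|k'-k|\le B$, and write $y_j=z_{k'+jB}$. Let $R=\lfloor\min(\tau-\tau_-,\tau_+-\tau)/(4\theta)\rfloor$. Then $R\to\infty$, and $RB$ is of order $K$.

For $i<i'$, fix $y_i$ and $y_{i'}$. Let $T_{ii'}[f]$ be the integral of $f$ over the variables strictly between these two sites, weighted by their factors $e^{-U_l}$ and by all the factors $\nu_l$ between the two sites. By (3), $T_{ii'}[f]/T_{ii'}[1]$ is the posterior expectation of $f$ given all remaining variables.

LEMMA 2. *Suppose Assumptions 1 and 2 hold, and let $-r\le i<i'\le r\le2R$.*

*(a) There is $c_1>0$ such that, for all boundary values,*
$$T_{ii'}\Big[\exp\Big\{c_1\sum_{i<j<i'}\chi(y_j)\Big\}\Big]\le\exp\{C(i'-i)(1+\eta r^{4/3})\}.$$

*(b) Suppose $|y_i|,|y_{i'}|\le t\le c/s$, and a positive integer $m\le(i'-i)/2$ satisfies $t\le cm\sqrt B$. Then*
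$$T_{ii'}[1]\ge\exp\{-C(i'-i)(1+\eta r^{4/3})-Cmt^2\}.$$

These bounds give the localization estimate on which the theorems rest.

LEMMA 3. *Under Assumptions 1 and 2, there are constants $A,r_0$ such that, for large $n$ and $r_0\le r\le R$,*
$$\Pi\Big\{\sum_{|j|\le r}\chi(y_j)>Ar+\eta r^{5/2}\Big\}\le Ce^{-r}.$$

Proposition 1 and the three lemmas are proved in Appendix A.

THEOREM 1. *Under Assumptions 1 and 2,*
$$E_\Pi|\beta_k-m_k|^2=O_P(s^2+\varepsilon_n^2).\tag{4}$$
*Suppose also that $\varepsilon_n=o(s)$. Then the following limits hold in probability, in total variation and for all moments.*

*(a) If $\kappa_n\to\kappa\in[0,\infty)$, the posterior law of $(\beta_k-m_k)/h$ tends to $G_\kappa$.*

*(b) If $\kappa_n\to\infty$, the posterior law of $(\beta_k-m_k)/\sqrt{h\delta}$ tends to $N(0,V)$.*

By (2), the extra condition holds whenever $s\ge c(n^{-1/2}+h^2)$, and in particular in case (a). For fixed $w$, it holds whenever $K=o(n/\log^2n)$, because then
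$$\eta\le C\{K^{-1}+(K+\sqrt n)\,n^{-1}\log^2n\}.\tag{5}$$

PROOF. Take $k'=k$. Lemma 3 with a large fixed $r$ gives $|z_k|^2\le C(1+\eta)$ with posterior probability at least $2/3$. Then (F2) gives (4).

Now suppose $\eta\to0$, and fix a large $r$. With posterior probability at least $1-Ce^{-r}$, we have $\sum_{|j|\le2r}\chi(y_j)\le3Ar$. Each of the ranges $[-2r,-r)$ and $(r,2r]$ then contains an index with $|y_j|^2\le3A$. Let $i$ and $i'$ be the outermost such indices.

This choice does not involve the variables between $i$ and $i'$, so their conditional law is given by $T_{ii'}$. It therefore suffices to find its limit for bounded boundary values, first as $n\to\infty$ and then as $r\to\infty$. By compactness, we may suppose that the boundary values converge.

(a) Pass to a subsequence on which $B$ is constant, and put $\zeta_l=z_l/\sqrt B$. Undoing the summation by parts in (3) changes each potential in the window by $O(h|\zeta_l|)$. By Lemma 1 and dominated convergence, the conditional law tends to that of independent $N(0,H^{-1})$ vectors conditioned on
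$$\zeta_{l+1}-\zeta_l+\dot\beta_0(\tau)/\kappa\in\mathcal C\quad\text{throughout the window}.$$
These constraints have positive probability for large $r$, and they disappear if $\kappa=0$.

If $\kappa>0$, the limiting density of $\zeta_k$ is proportional to $(\mathcal T^{*r_1}f_1)(\mathcal T^{r_2}f_2)$ with $r_1,r_2\ge r$. Each $f_j$ is $g$ times the indicator of a bounded translate of $\pm\mathcal C$. The adjoint has eigenfunction $\psi(-\zeta)$. By Proposition 1, this law tends to $G_\kappa$ as $r\to\infty$, uniformly over the boundary values.

(b) Under the densities $\nu_l$, the walk with time step $1/B$ converges to Brownian motion with covariance $\Gamma$. By (F3), the densities of its increments over fixed time intervals converge uniformly. Hence its bridges have the Brownian bridge as their finite-dimensional limit. They are also tight, because the first two thirds of a bridge, and likewise the last two thirds, have bounded density relative to the free walk.

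By Lemma 1, $\sum_lU_l(z_l)$ over the window is at least $-o(1)$. It tends to $\frac12\int z(t)^THz(t)\,dt$ uniformly on compact sets of paths. The conditional law thus tends to a Gaussian law. Its mean solves $\ddot z=\Gamma Hz$ with the given boundary values, and its covariance is the Dirichlet Green function of $-\Gamma^{-1}d^2/dt^2+H$.

As $r\to\infty$, the mean tends to zero on bounded time intervals, and the covariance at lag $t$ tends to
$$\mathcal K(t)=\tfrac12\Gamma^{1/2}D^{-1}e^{-|t|D}\Gamma^{1/2}.\tag{6}$$
So the finite-dimensional laws of $z_{k+\lfloor Bt\rfloor}$ converge to those of the centered stationary Gaussian process with covariance (6). Since $\mathcal K(0)=V$ and $s^2\sim h\delta$, this gives (b). In both cases, (F3) gives the stated modes of convergence. ∎

Fix $v\ne0$ and $\alpha\in(0,1)$. Let $I_n$ be the equal-tailed $1-\alpha$ credible interval for $v^T\beta_k$.

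THEOREM 2. *Suppose Assumption 1 holds, with levels and prior as in Assumption 2.*

*(a) If $K=o(n^{3/4})$, there are weights satisfying Assumption 2, depending on $v$, $\tau$, $\alpha$ and the true law, such that $P\{v^T\beta_0(\tau_k)\in I_n\}\to1-\alpha$. The length of $I_n$ is then of order $n^{-1/2}$.*

*(b) If $K/n^{3/4}\to\infty$ and $v^Tb(\tau)\ne0$, then $P\{v^T\beta_0(\tau_k)\in I_n\}\to0$ for every sequence of weights satisfying Assumption 2.*

PROOF. The variable $\sqrt n\,v^T\xi(\tau_k)$ tends in law to $N(0,\sigma^2)$, where $\sigma^2=\tau(1-\tau)v^TH^{-1}JH^{-1}v$.

(a) The family $G_\kappa$ is weakly continuous on $[0,\infty)$, and $G_\kappa$ scaled by $\sqrt\kappa$ tends to $N(0,V)$ as $\kappa\to\infty$. To see this, take positive values of $\kappa$ converging in $[0,\infty]$. By Theorem 1, each $G_\kappa$ is approximated arbitrarily well by a posterior with $w=1$, $\delta\sim1/(\kappa\sqrt n)$ and $n$ large. Apply Theorem 1 again along a diagonal sequence of these posteriors, chosen so that $K\to\infty$ and $\eta\to0$.

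Let $q(\kappa)$ be the $1-\alpha/2$ quantile of $v^T\zeta$ under $G_\kappa$. Then $\kappa q(\kappa)$ is continuous and of order $\min(\kappa,\sqrt\kappa)$. We can therefore choose $\kappa_n$, and hence $w$, to solve
$$\delta\kappa_nq(\kappa_n)=\Phi^{-1}(1-\alpha/2)\,\sigma/\sqrt n .$$
With this choice, $s$ is of order $n^{-1/2}$ and $h$ is of order $\max(n^{-1/2},K/n)$. Thus Assumption 2 holds, $h^2=o(n^{-1/2})$ and $\varepsilon_n=o(s)$.

Apply Theorem 1 along subsequences on which $\kappa_n$ converges in $[0,\infty]$. The endpoints of $I_n$ are
$$v^T\{\beta_0(\tau_k)+\xi(\tau_k)\}\pm\Phi^{-1}(1-\alpha/2)\,\sigma/\sqrt n+o_P(n^{-1/2}),$$
which proves (a).

(b) Put $e_n=n^{-1/2}+h^2$. By (2),
$$s\le(h^2)^{1/4}(n^{-1/2})^{3/4}(\delta n^{3/4})^{1/2}=o(e_n).$$
By (4), the whole interval lies within $o_P(e_n)$ of $v^Tm_k$. Along any subsequence on which $h^2/e_n\to\varrho\in[0,1]$,
$$v^T\{m_k-\beta_0(\tau_k)\}/e_n\ \to\ (1-\varrho)N(0,\sigma^2)+\varrho\,v^Tb(\tau)$$
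in law. This limit has no atom at zero. ∎

REMARK 1 (No covariates). Let $Y$ have density $f$ and $\tau$-quantile $q$. Then
$$V=\frac1{2f(q)^{3/2}},\qquad b(\tau)=-\frac{f'(q)}{f(q)^2}-\frac{\varphi'(q)}{f(q)} .$$
With a flat prior, Theorem 2(b) applies wherever $f'(q)\neq0$. The bias is then caused entirely by the ordering.

REMARK 2 (Rate of over-narrowing). For fixed $w$ and $\sqrt n\ll K\ll n/\log^2n$, the credible interval has length of exact order $n^{-1/4}K^{-1/2}$. Its center still has error of order $n^{-1/2}$.

## 3 Marginal Versus Summed Posterior Covariance

Let $w$ be fixed and $\hat J=n^{-1}\sum_iX_iX_i^T$. Given an estimate $\hat S$ of $H^{-1}$, the sandwich interval is
$$v^TE_\Pi\beta_k\ \pm\ \Phi^{-1}(1-\alpha/2)\big\{\tau_k(1-\tau_k)\,v^T\hat S\hat J\hat S^Tv/n\big\}^{1/2}.\tag{7}$$
The usual choice is $\hat S_1$ below, and we propose $\hat S_2$:
$$\hat S_1=nw\,\mathrm{Cov}_\Pi(\beta_k,\beta_k),\qquad\hat S_2=nw\sum_{l=1}^K\mathrm{Cov}_\Pi(\beta_k,\beta_l).$$
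Both are functions of the same posterior and require no bandwidth.

THEOREM 3. *Suppose Assumptions 1 and 2 hold with $w$ fixed.*

*(a) $\sqrt n\{E_\Pi\beta_k-\beta_0(\tau_k)\}$ tends in law to $N(0,\tau(1-\tau)H^{-1}JH^{-1})$.*

*(b) $\hat S_1\to H^{-1}$ in probability if and only if $K=o(\sqrt n)$. If $K/\sqrt n\to\infty$, then $\hat S_1\to0$, and the coverages of $I_n$ and of (7) with $\hat S_1$ tend to zero.*

*(c) If $K\le n/\log^4n$, then $\hat S_2\to H^{-1}$ in probability, and the coverage of (7) with $\hat S_2$ tends to $1-\alpha$.*

PROOF. Here $\kappa_n$ is of order $K/\sqrt n$, and we may suppose that it converges in $[0,\infty]$. If the limit is finite, (a) and (b) follow from Theorem 1(a) and Proposition 1. If it is infinite, they follow from (4), since $s+\varepsilon_n=o(n^{-1/2})$.

For (c), let $r_*=\lceil C_*\log K\rceil$ with $C_*$ large. By (5), $\eta r_*^{3/2}\to0$, and $r_*\le R$ for large $n$. We claim that, for $r\le r_*$ and $|l-k|\ge rB$,
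$$|\mathrm{Cov}_\Pi\{f_1(z_k),f_2(z_l)\}|\le Ce^{-cr}\|f_1(z_k)\|_4\|f_2(z_l)\|_4,\tag{8}$$
where $c,C$ do not depend on $C_*$.

Take $l>k$ and $k'=k$. For a large constant $t$, let $m$ be the smallest integer with $t\le cm$, where $c$ is from Lemma 2(b). Mark the site $l$ and the sites of $y_0,y_{2m},y_{4m},\dots$ up to index $r$. Draw two independent copies from the posterior, and condition on the unordered pair of values at each marked site. Let a sign record which value belongs to the first copy.

By (3), the products of consecutive signs are conditionally independent. Let $T$ be the kernel of a segment between marked sites, and let its endpoint pairs be $\{a,a'\}$ and $\{b,b'\}$. The two values of its sign product have weights
$$T(a,b)T(a',b')\qquad\text{and}\qquad T(a,b')T(a',b).$$
Call a segment of $2m$ blocks good if all four endpoint values have norm at most $t$. By Lemma 2, both weights of a good segment are bounded above and away from zero. Its sign product therefore has mean at most $1-c'$ in absolute value, for some $c'>0$.

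By Lemma 3, outside probability $Ce^{-r}$, at most $4(A+1)r/t^2$ of the $\lfloor r/2m\rfloor$ segments are not good. Since $m$ is of order $t$, at least half are good when $t$ and $r$ are large. Thus the conditional mean of the product of the first and last signs has $L^2$ norm at most $Ce^{-cr}$. Twice the covariance in (8) is the expected product of the differences of $f_1$ and of $f_2$ between the copies. Hölder's inequality now gives (8).

Lemma 3, applied with all origins $k'$, and (F2) give $\|z_l\|_4\le C\sqrt r$ for $|l-k|\le rB$ and $1\le r\le r_*$. Lemma 1(c) and (F2) give $\|z_l\|_4\le CK^2$ for all $l$. Consequently, if $C_*$ is large, the terms with $|l-k|>rB$ contribute at most $Ce^{-cr}+o(1)$ to
$$\hat S_2=B^{-1}\sum_l\mathrm{Cov}_\Pi(z_k,z_l).$$

If $\kappa_n\to\infty$, the proof of Theorem 1(b) and dominated convergence give
$$\hat S_2\to\int_{\mathbb R}\mathcal K(t)\,dt=\Gamma^{1/2}D^{-2}\Gamma^{1/2}=H^{-1}.$$

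Suppose instead that $\kappa_n$ is bounded. Put $g_l=\nabla(wL_l+\varphi)(\beta_l)$ and $\zeta_l=z_l/\sqrt B$. Adding one vector to every $\beta_l$ preserves the constraints. Integration by parts along such translations gives the exact identity
$$\sum_l\mathrm{Cov}_\Pi(\zeta_k,hg_l)=I_p.$$
By (A.1), $|hg_l|\le C(1+|\zeta_l|)$, so (8) also truncates this sum. For bounded $|l-k|$, Lemma 1(a) and the moment bounds give $hg_l-H\zeta_l\to0$ in $L^2(\Pi)$. Hence $\hat S_2H\to I_p$.

The coverage statement follows from (a). ∎

## 4 A Slope Common to All Levels

We now add a covariate $Z$ whose coefficient does not depend on the level, as in the second simulation of Sriram et al. (2016). In (1), the residual becomes $Y_i-X_i^T\beta_l-Z_i^T\gamma$, and $\gamma$ receives a flat prior.

ASSUMPTION 3. *Assumption 1 holds with conditional quantile function $x^T\beta_0(t)+z^T\gamma_0$ given $(X,Z)=(x,z)$. The vector $Z$ is bounded, and the second moment matrix of $(X,Z)$ is nonsingular.*

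Let $\langle\cdot\rangle$ denote the average over $t\in[\tau_-,\tau_+]$. Define
$$M(t)=E\Big[\frac{ZX^T}{X^T\dot\beta_0(t)}\Big]H(t)^{-1},\qquad\tilde Z(t)=Z-M(t)X,\qquad\mathcal I=\Big\langle E\frac{\tilde Z\tilde Z^T}{X^T\dot\beta_0}\Big\rangle,$$
$$\xi_\gamma=\frac{\mathcal I^{-1}}{nK}\sum_{l,i}\tilde Z_i(\tau_l)\big(\tau_l-1\{Y_i\le X_i^T\beta_0(\tau_l)+Z_i^T\gamma_0\}\big),\qquad b_\gamma=\mathcal I^{-1}\big\langle M\nabla\varphi(\beta_0)-\dot M\ell\big\rangle,$$
and put $\gamma^*=\gamma_0+\xi_\gamma+h^2b_\gamma$.

By the central limit theorem, $\sqrt n\,\xi_\gamma$ tends in law to some $N(0,\Omega)$. The matrix $\Omega$ is nonsingular, since a null direction would force a nontrivial linear combination of $\tilde Z(t)$ to vanish almost surely for almost every $t$.

THEOREM 4. *Under Assumptions 2 and 3, a posterior draw satisfies*
$$\gamma=\gamma^*+O_P(h/\sqrt K)+o_P(n^{-1/2}+h^2).\tag{9}$$
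*If $n^{-1/2}+h^2=O(h/\sqrt K)$, the posterior law of $\sqrt K(\gamma-\gamma^*)/h$ tends to $N(0,\mathcal I^{-1})$ in probability. For $v\neq0$, the equal-tailed $1-\alpha$ interval for $v^T\gamma$ behaves as follows.*

*(a) If $w$ is fixed, its coverage tends to zero.*

*(b) If $K=o(\sqrt n)$ and $w=v^T\mathcal I^{-1}v/(K\,v^T\Omega v)$, its coverage tends to $1-\alpha$.*

*(c) If $K/\sqrt n\to\infty$ and $v^Tb_\gamma\ne0$, its coverage tends to zero for every sequence of weights satisfying Assumption 2.*

PROOF. Let $F(\beta,\gamma)=\sum_l\{wL_l(\beta_l,\gamma)+\varphi(\beta_l)\}$. Write the marginal posterior density of $\gamma$ as $e^{-\mathcal F(\gamma)}$, so that $\mathcal F$ is convex. Put $r_n=n^{-1/2}+h^2+h/\sqrt K$, which is $O(h)$. We show that
$$(h^2/K)\nabla\mathcal F(\gamma)=\mathcal I(\gamma-\gamma^*)+o_P(r_n)\tag{10}$$
uniformly for $|\gamma-\gamma_0|$ at most any fixed multiple of $r_n$. Expectations below are under the posterior given such a $\gamma$.

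Put $\Delta_l=\beta_l-\beta_0(\tau_l)$ and $Q=h^{-2}\sum_l\min(|\Delta_l|^2,|\Delta_l|)$. Let $F_0$ be the value of $F(\cdot,\gamma)$ at $\Delta=0$. Expansion (A.1), applied to the covariate $(X,Z)$, gives
$$cQ-CKr_n^2/h^2\le F-F_0\le CQ+CKr_n^2/h^2,\tag{11}$$
where the upper bound requires $\max_l|\Delta_l|\le c$. By (F4), $EQ\le CK$. Also $\sum_l|\Delta_l|\le h(K+Q)$.

Let $g_l=\nabla_{\beta_l}F$. We have $\nabla\mathcal F=E\nabla_\gamma F$. In the expansion of $\nabla_\gamma L_l-M(\tau_l)\nabla_\beta L_l$, the term linear in $\Delta_l$ cancels. Averaging (A.1) over $l$, and using $(h\log n/n)^{1/2}=o(r_n)$, gives
$$\frac{h^2}K\nabla\mathcal F=\mathcal I(\gamma-\gamma_0-\xi_\gamma)+h^2\Big\{\frac1K\sum_lM(\tau_l)Eg_l-\langle M\nabla\varphi(\beta_0)\rangle+O\Big(\frac{EQ}K\Big)\Big\}+o(r_n).\tag{12}$$

Let $u(t)^T$ be a row of $M(t)$, and put $u_l=u(\tau_l)$. Let $\mathcal Z(e)$ be the integral of $e^{-(F-F_0)}$ over
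$$\{\beta:\beta_{l+1}-\beta_l+e(u_{l+1}-u_l)\in\mathcal C\text{ for all }l\}.$$
The function $\log\mathcal Z$ is concave. Translating $\beta$ shows that its derivative at zero is $\sum_lu_l^TEg_l$.

For small fixed $|e|$, the map $\Delta\mapsto\Delta/2$ sends the domain of $\mathcal Z(0)$ into that of $\mathcal Z(e)$. By convexity and (11), it increases $F$ by at most $CK$. Hence $\log\mathcal Z(\pm e)\ge\log\mathcal Z(0)-CK$, and the derivative at zero is $O(K)$. This proves (10) when $h^2=o(r_n)$.

It remains to treat subsequences with $h^2\ge cr_n$. On these, $r_n/h\to0$ and $h\ge cK^{-1/2}$. Put $\mu_l=d_l+e(u_{l+1}-u_l)$. Take any $\tilde\lambda_l$ in the interior of the dual cone, with $\tilde\lambda_0=\tilde\lambda_K=0$. Give $\Delta_1$ Lebesgue measure, and let the vectors $\mu_l+\Delta_{l+1}-\Delta_l$ be independent $\mathrm{Exp}(\tilde\lambda_l)$. Relative to this measure, Lebesgue measure on the domain of $\mathcal Z(e)$ has density
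$$\exp\Big[\sum_{l<K}\{\Lambda(\tilde\lambda_l)+\tilde\lambda_l^T\mu_l\}+\sum_{l\le K}(\tilde\lambda_{l-1}-\tilde\lambda_l)^T\Delta_l\Big].\tag{13}$$

For a lower bound, take $\tilde\lambda_l=\lambda(\mu_l)$ and restrict to $\max_l|\Delta_l|\le\iota K^{-1/2}$, with $\iota>0$ small. By Donsker's theorem, this set has measure at least $c_\iota K^{-p/2}$. On it, $Q\le C\iota^2K$ and the second sum in (13) is $O(\sqrt K)$. Since $\iota$ is arbitrary, (11) gives
$$\log\mathcal Z(e)\ge\sum_l\mathrm{ent}(\mu_l)-o(K).$$

For an upper bound, take $\tilde\lambda_l=t_l\lambda(\mu_l)$, where
$$t_l=\min\{1,\ l/(K\sqrt h),\ (K-l)/(K\sqrt h)\}.$$
The first sum in (13) is at most $\sum_l\mathrm{ent}(\mu_l)+2pK\sqrt h$. Since $|\tilde\lambda_{l-1}-\tilde\lambda_l|\le C/\sqrt h$, the second is at most $C\sqrt h(K+Q)$. By (11), $\log\mathcal Z(e)\le\sum_l\mathrm{ent}(\mu_l)+o(K)$. This remains true if the integrand is multiplied by $\exp(c'Q)$ for small $c'>0$.

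These two bounds give $EQ=o(K)$ and
$$K^{-1}\log\{\mathcal Z(e)/\mathcal Z(0)\}\to\langle\mathrm{ent}(\dot\beta_0+e\dot u)-\mathrm{ent}(\dot\beta_0)\rangle .$$
By concavity, the derivatives at zero converge, so $K^{-1}\sum_lu_l^TEg_l\to\langle\dot u^T\ell\rangle$. Substitution in (12) proves (10).

Integrating (10) gives
$$\mathcal F(\gamma^*+a)-\mathcal F(\gamma^*)=(K/h^2)\{\tfrac12a^T\mathcal Ia+o_P(r_n)|a|\}\qquad\text{for }|a|=O(r_n).$$
Convexity and (F4) now give (9). When $r_n=O(h/\sqrt K)$, the rescaled convex potential converges to $\frac12a^T\mathcal Ia$, which gives the normal limit. Statements (a) and (b) follow directly. For (c), note that
$$h/\sqrt K=(h^2n^{-1/2})^{1/2}(\sqrt n/K)^{1/2}=o(h^2+n^{-1/2}),$$
and argue as in Theorem 2(b). ∎

REMARK 3. If $X=1$, then $b_\gamma=\mathcal I^{-1}E[Z]\langle\varphi'(\beta_0)\rangle$, which is typically nonzero under a Gaussian prior. If the prior is flat and $E[Z\mid X]$ is linear, then $M$ is constant and $b_\gamma=0$. Theorem 4(c) makes no claim in that case.

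## 5 Conclusion

Under our assumptions, the sample size does limit the number of noncrossing quantiles for which the pseudo-joint ALD posterior can give valid credible intervals. When the relevant bias coefficient is nonzero, the limit under the best nonrandom scale is of order $n^{3/4}$ for a level-specific contrast and $\sqrt n$ for a common slope.

With a fixed scale and no common slope, the posterior mean at an interior level keeps the limit law of the ordinary regression quantile however large $K$ is. The usual sandwich correction fails beyond $\sqrt n$ levels, but the summed covariance gives valid intervals up to $n/\log^4n$ levels. We have not treated the outermost levels, a growing number of covariates, or scales estimated from the data.

## Appendix

### A Details of the Proofs of Proposition 1 and Lemmas 1–3

PROOF OF PROPOSITION 1. The kernel is square integrable. It is positive whenever $|\zeta'-\zeta|$ is below a fixed constant, so the operator is irreducible. By Jentzsch's theorem (Schaefer 1974, Chapter V), the spectral radius $\varrho$ of a compact irreducible positive kernel operator is positive and is a simple eigenvalue with a positive eigenfunction.

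Suppose $\mathcal Tf=\varrho e^{i\omega}f$ with $f\neq0$. Then $|f|$ is a multiple of $\psi$, and $\arg f(\zeta')=\omega+\arg f(\zeta)$ for almost every pair at which the kernel is positive. Taking both points in one small ball gives $e^{i\omega}=1$. This proves the spectral assertion. Since $\mathcal T(-\zeta',-\zeta)=\mathcal T(\zeta,\zeta')$, the adjoint has eigenfunction $\psi(-\zeta)$.

The operator preserves the class of products of $g$ with a log-concave function, so $\psi$ belongs to this class. The density proportional to $\psi(-\zeta)\mathcal T(\zeta,\zeta')\psi(\zeta')$ is therefore log-concave relative to $N(0,H^{-1})^{\otimes2}$. Its first marginal is $G_\kappa$. The inequality of Brascamp and Lieb (1976) gives
$$\mathrm{Var}\,f\le E[\nabla f^T(H^{-1}\oplus H^{-1})\nabla f].$$
In particular, $\mathrm{Var}(v^T\zeta)\le v^TH^{-1}v$.

If equality held for some $v\ne0$, the first variation would give $\mathrm{Cov}(v^T\zeta,f)=E[v^TH^{-1}\nabla_\zeta f]$ for every test function $f$. Along almost every line in the direction $(H^{-1}v,0)$, the density would then be either zero or Gaussian. This is impossible because $\mathcal C$ contains no line. ∎

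PROOF OF LEMMA 1. We use two standard bounds for uniformly bounded VC-type classes (van der Vaart and Wellner 1996, Section 2.14; Giné and Koltchinskii 2006).

First, the expected supremum of the empirical process is at most a constant times the $L^2$ norm of an envelope. This gives
$$E\sup_t|\xi(t)|\le Cn^{-1/2},\qquad E\sup_{|t-\tau_k|\le r\theta}|\xi(t)-\xi(\tau_k)|\le C(r\theta/n)^{1/2}.$$
Apply Markov's inequality and sum over dyadic $r$. With probability at least $1-\epsilon/2$, we obtain $\sup_t|\xi(t)|\le Cn^{-1/2}$ and
$$|\xi(\tau_l)-\xi(\tau_k)|\le C(\theta/n)^{1/2}r^{2/3}\qquad\text{for }|l-k|\le rB,\ 1\le r\le1/\theta.$$

Second, with probability tending to one, $|(P_n-P)f|\le C\{(Pf^2\log n/n)^{1/2}+\log n/n\}$ throughout the class. Apply this to the coordinates of $X(1\{Y\le X^T\beta\}-1\{Y\le X^T\beta_0(t)\})$. Since the conditional density is Lipschitz, for all $l$ and $|\Delta|\le c$,
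$$\frac1n\nabla L_l(\beta_0(\tau_l)+\Delta)=H(\tau_l)\{\Delta-\xi(\tau_l)\}+O\Big(|\Delta|^2+\sqrt{\frac{|\Delta|\log n}n}+\frac{\log n}n\Big).\tag{A.1}$$
For larger $\Delta$, the left side is bounded.

Smoothness gives $\lambda_l-\lambda_{l-1}=\dot\ell(\tau_l)+O(\delta)$ for $1<l<K$, and $b$ is Lipschitz. Insert $\Delta=sz+\xi(\tau_k)+h^2b(\tau_k)$ into (A.1). By the definition of $b$,
$$sB\nabla U_l(z)=H(\tau_l)\big[sz+\xi(\tau_k)-\xi(\tau_l)+h^2\{b(\tau_k)-b(\tau_l)\}\big]+O\big(s^2|z|^2+(n^{-1/4}+h^2)s|z|+\varepsilon_n\big).$$
Here we used $(s|z|\log n/n)^{1/2}\le n^{-1/4}s|z|+n^{-3/4}\log n$. We also used $h(\log n/n)^{1/2}\le C\varepsilon_n$, which follows by separating the cases $h\log n\le1$ and $h\log n>1$. Since $h^2r\theta\le\varepsilon_nr^{2/3}$, part (a) follows.

Integrating (a) along a segment gives both bounds in (b) for $s|z|\le c$. By (2), $\varepsilon_nr^{2/3}\to0$ uniformly, so $BU_l\ge c'/s^2$ on the sphere $s|z|=c$. Convexity and $U_l(0)=0$ extend the lower bound to all $z$.

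For (c), put $\Delta_l=\beta_l-\beta_0(\tau_l)$. By (A.1) and convexity, the sum in the exponent of (1) exceeds its value at the truth by at least
$$ch^{-2}\sum_l\min(|\Delta_l|^2,|\Delta_l|)-CK.$$
The truth satisfies the constraints, so (F4) applies with $d=pK$. Since $sz_l=\Delta_l+O(h)$ and $h^2/s^2=B$, part (c) follows. ∎

PROOF OF LEMMA 2. If $\kappa_n<1$, then $B=1$ and $\nu_l\le1$. Part (a) then follows by integrating the lower bound of Lemma 1(b) at each site.

Suppose $\kappa_n\ge1$. The sequence $x^T\beta_l$ is nondecreasing for each $x\in\mathcal X$, the function $\max_{x\in\mathcal X}|x^Tz|$ is a norm, and $B\delta\le2s\sqrt B$. Hence
$$|z_l|\le C(|z_{l'}|+|z_{l''}|+\sqrt B)\qquad\text{for }l'\le l\le l''\le l'+B.\tag{A.2}$$

Let $N_j$ be the set of sites within $\lfloor B/4\rfloor$ of $k'+jB$, and put $O_j=\max_{l\in N_j}|z_l-y_j|$. On each side of $k'+jB$, including that site, choose the site of $N_j$ at which $|z_l|$ is smallest. Bounding $|y_j|$ both through $O_j$ and through (A.2) gives
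$$\chi(y_j)\le C\Big\{B^{-1}\sum_{l\in N_j}\chi(z_l)+\min(O_j^2,B)\Big\}.\tag{A.3}$$
The sets $N_j$ are disjoint. For small $c_1$, Lemma 1(b) absorbs the first term of (A.3), at the cost of a factor $\exp\{C(i'-i)\eta r^{4/3}\}$.

Under the densities $\nu_l$, the $O_j$ are independent. The increments are centered and subexponential on the scale $B^{-1/2}$. Bernstein's maximal inequality gives $P(O_j>t)\le C\exp\{-c\min(t^2,t\sqrt B)\}$, and so $E\exp\{c'\min(O_j^2,B)\}\le C$.

The first $\lceil B/2\rceil$ increments of the window enter none of the $O_j$ with $i<j<i'$. By (F1), their sum has a bounded density. Fixing the final value therefore costs only a constant factor. This proves (a).

For (b), we first prove a bound for one block. If $|y_{j+1}-y_j|\le c\sqrt B$ and $s(|y_j|+|y_{j+1}|)\le c$, then
$$T_{j,j+1}[1]\ge\exp\{-C(1+|y_j|^2+|y_{j+1}|^2+\eta r^{4/3})\}.\tag{A.4}$$
When $\kappa_n<1$, this holds because $\nu_l(y)\ge c$ for $|y|\le c$.

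Otherwise put $a=y_{j+1}-y_j$. Replace each $\nu_l$ by the member $\tilde\nu_l$ of the same exponential family with mean $a/B$. This is possible because $s|a|/B\le c\delta$. Taylor's formula and scaling give
$$\log\frac{\nu_l}{\tilde\nu_l}(y)\ge-C|a|^2/B+v_l^T(y-a/B),\qquad|v_l|\le C|a|.$$
Under the $\tilde\nu_l$, the block sum has mean $a$, and its density at $a$ is at least $c$ by (F1).

Condition on this sum being $a$. By (F1), each $z_l$ differs from the linear interpolation of $y_j$ and $y_{j+1}$ by $O(1)$ in $L^2$. For the same reason, the sum of the linear terms above is $O(|a|)$ in $L^2$. By (A.2), the whole path stays where the upper bound of Lemma 1(b) applies. Jensen's inequality gives (A.4).

Now consider the path that moves linearly from $y_i$ to zero in $m$ blocks, stays at zero, and moves linearly to $y_{i'}$ in the last $m$ blocks. Restrict each intermediate $y_j$ to a ball of small fixed radius around this path. Multiplying the bounds (A.4), and using Lemma 1(b) at the sites between blocks, proves (b). ∎

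PROOF OF LEMMA 3. Write $S_r=\sum_{|j|\le r}\chi(y_j)$ and $\Psi(r)=Ar+\eta r^{5/2}$.

We first bound $S_R$. By Lemma 1(c) and (A.3), which is trivial when $B=1$, we have $S_{2R}\le CBR$ outside posterior probability $e^{-K}$. There are then indices $i\in[-2R,-R)$ and $i'\in(R,2R]$ with $|y_i|,|y_{i'}|\le C\sqrt B$. For each such pair, apply Markov's inequality and Lemma 2 with constant $m$. This gives
$$\Pi\{S_R>\Psi(R)\}\le e^{-K}+R^2\exp\{-c_1\Psi(R)+C(R+\eta R^{7/3}+B)\}.$$
If $\kappa_n<1$, then $B=1$. Otherwise $h\le\theta\le2h$, and the last term of $\varepsilon_n$ gives $\eta R^{5/2}\ge cBh^{-1/10}$. In both cases $B=o(\Psi(R))$. For large $A$, the right side is therefore at most $2e^{-R}$.

Suppose next that $S_R\le\Psi(R)$ but $S_r>\Psi(r)$. Let $q\in[r,R)$ be the largest index with $S_q>\Psi(q)$. Then
$$\chi(y_{q+1})+\chi(y_{-q-1})\le\Psi(q+1)-\Psi(q)\le t^2,\qquad t^2=C\Psi(q)/q .$$
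By (2), $st\to0$ uniformly in $q$, so $|y_{\pm(q+1)}|\le t$. Since $\eta\le B$, Lemma 2(b) applies with $m=\lceil C(\sqrt A+q^{3/4})\rceil$ once $q$ is large.

Given such boundary values, the probability that $S_q>\Psi(q)$ is at most
$$\exp\Big\{-c_1\Psi(q)+C(q+\eta q^{7/3})+C\,\frac{\sqrt A+q^{3/4}}q\,\Psi(q)\Big\}.$$
Choose first $A$ and then $r_0$ large. The last expression is then at most $e^{-q}$ for all $q\ge r_0$. Summing over $q\ge r$ completes the proof. ∎
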